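# The Energy Cost of Near-Zero Waiting in Serverless Autoscaling with Poisson Demand and Random Initialization Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much energy must a serverless platform spend on idle and initializing instances if its jobs are almost never to wait? We answer this question over all non-anticipating policies. Arrivals are Poisson with rate $\lambda$, and service and initialization times are i.i.d. with arbitrary finite-mean laws. There is no concurrency limit, and initializing draws at least as much power as idling. Let the mean number of waiting jobs be at most $\varepsilon\sqrt\lambda$, with $1\ll\log(1/\varepsilon)\ll\sqrt\lambda$. We prove that the minimal overhead is $((1+o(1))\Gamma(\varepsilon)+O(1))\sqrt\lambda$, where $\Gamma(\varepsilon)$ is the value of an explicit convex program. If the initialization-time distribution function $F$ satisfies $\int_0^1\sqrt{\log(1/F(u))/u}\,du<\infty$, overhead $O(\sqrt\lambda)$ suffices for a cold-start probability of $e^{-c\sqrt\lambda}$. Otherwise, it does not even suffice for $o(\sqrt\lambda)$ waiting jobs.**

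**The bound is attained by an online policy that knows $\lambda$ and the service-time law, but not $F$. In the Markovian model, we also show that the three-parameter threshold policy of Kambale, Anselmi, Ardagna and Gaujal needs overhead $\Omega(\lambda^{3/4})$ for a cold-start probability of $e^{-c\sqrt\lambda}$, however it is tuned.**

***Index Terms*—Autoscaling, serverless functions, setup times, square-root staffing, chaining.**

## I. Introduction

A serverless platform creates and removes function instances as demand changes. A new instance must initialize before it can work, so a job that finds no idle instance is delayed. This event is called a *cold start*. The platform can make it rare by holding idle instances or by launching instances ahead of need. Both remedies consume energy without serving any job.

Kambale, Anselmi, Ardagna and Gaujal [1] balance these costs with a threshold policy borrowed from inventory control. Extending [2], they learn its three parameters online and prove convergence to a stationary point of the cost. Such a guarantee compares the policy only with nearby members of its own family. It leaves open what the best tradeoff is, and whether the family comes close to it.

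### A. Contribution

We study the following question: *among all autoscaling policies, what is the least energy compatible with a stringent delay target, and which policy achieves it?*

Square-root staffing suggests holding about $\sqrt{2\lambda\log(1/\varepsilon)}$ spare instances for a target $\varepsilon$. This can be far too many. A demand surge of probability $e^{-h}$ can be met with $e^h\sqrt\lambda$ launches at an average cost of order $\sqrt\lambda$. A fraction $F(u)$ of these instances is ready within time $u$. The standing reserve therefore only has to cover surges that never become surprising enough, early enough. This intuition leads to the rule:

> *"Hold a base stock, and launch additional instances in proportion to the statistical evidence that a surge is under way."*

Under the assumptions of Section III, and for $C\le\log(1/\varepsilon)\le\sqrt\lambda/C$, we obtain the following results.

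- We prove a lower bound on the overhead of every policy, and give a policy that matches it up to a factor arbitrarily close to one and an additive $O(\sqrt\lambda)$ (Theorem 1). The policy uses the arrival rate and the service-time law. It learns its base stock online, and the estimate almost surely stops changing.
- We give a necessary and sufficient condition on $F$ for the overhead to remain $O(\sqrt\lambda)$ as the target tightens (Corollary 1). When the condition fails, we obtain the exact leading constant. Corollary 2 transfers the bounds to the weighted cost of [1].
- With exponential service and initialization times, we prove that the policy family of [1] is suboptimal by a factor that is unbounded as the cold-start target tightens, and reaches order $\lambda^{1/4}$ (Theorem 2).

### B. Organization

Section II discusses related work. Section III describes the system and Section IV the policy. Section V gives the learning rule and the main results. Section VI treats threshold policies, and Section VII concludes. Proofs are in the appendices.

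## II. Related Work

### A. Review of Autoscaling with Setup Times

The analysis of server farms with setup times has mostly concerned particular policies, as in [3]. Williams, Wang and Harchol-Balter [4] bound the waiting time of an on/off policy with deterministic setups. They emphasize that exponential setups behave very differently, because the first of many simultaneous setups finishes early.

Maccio and Down [5] show that many policies become optimal to first order as the system grows. Mukherjee et al. [6] and Anselmi [7] obtain vanishing delay and vanishing relative energy waste in distributed systems. These fluid-scale results do not distinguish between overheads that are $o(\lambda)$. Carlsson and Eager [8] compare simple and optimal policies numerically in the exponential case.

The closest earlier idea is due to Stolyar and Wang [9]. In an inventory system with exponential lead times, they amplify the response to shortages and obtain a cost $o(\sqrt r)$ at demand rate $r$. They also observe that this is impossible when lead times are bounded away from zero. Wang [10] develops further policies and lower bounds for crossing orders. In computer systems, exploiting the fastest of several attempts is known as hedging or redundancy [11].

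### B. Positioning of Our Work

In [9], orders carry no charge and the cost weights are fixed. Here every launch consumes energy, surplus instances can be retired, and the target is stringent. To our knowledge, no earlier work determines this tradeoff over all policies for general initialization times, or identifies the integral test in Corollary 1.

Several ingredients are classical. Forecasting an infinite-server queue from the ages of its jobs appears in Whitt [12]. The integral in Proposition 1 has the form of the Dudley and Fernique integrals for Gaussian processes, and our multiscale argument is a version of chaining [13]. Our launch score is, up to normalization, an e-value [14]. The base stock is an empirical quantile, as in the data-driven newsvendor problem.

## III. System Description

Time is measured in mean service times, and the system starts empty.

**Assumption 1** (Workload). *Jobs arrive as a Poisson process of rate $\lambda$. Service times are positive and i.i.d. with law $G$, tail $\bar G$ and mean $1$. Initialization times $\zeta_1,\zeta_2,\dots$ are positive and i.i.d. with distribution function $F$ and mean $1/\beta<\infty$. These inputs are independent.*

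At any time, a policy may launch instances, retire idle instances, and assign waiting jobs to idle instances. Each instance serves one job at a time. Initializations cannot be aborted, jobs are never rejected, and there is no concurrency limit. As in [1], $x_1,x_2,x_3$ count the idle, busy and initializing instances, and $x_4$ counts the waiting jobs. Their positive cost rates are $w_1,\dots,w_4$.

**Assumption 2** (Power). *$w:=w_3/w_1\ge1$.*

This ordering is also adopted in [1].

Represent a job by its arrival and service times $(a,s)$. After adding fictitious jobs with $a<0$, these pairs form a Poisson process $\Pi$ of intensity $\lambda\nu$, where $\nu(da,ds)=da\,G(ds)$. The *offered load*
$$Z(t)=\#\{(a,s)\in\Pi: a\le t<a+s\}$$
is Poisson with mean $\lambda$. Let $\mathcal F_t$ record the arrivals up to $t$, which of them satisfy $a+s\le t$, and the service times of the latter.

A policy, with independent random seed $U$, is *admissible* if:

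- **(P1)** its history up to $t$ is determined by $\mathcal F_t$, $U$ and $(\zeta_k)_k$;
- **(P2)** the time of its $k$th launch is independent of $\zeta_k$.

Every policy that acts on past observations is admissible.

For $t\le T$, the best forecast of the offered load is
$$\mathbb E[Z(T)\mid\mathcal F_t]=\lambda\int_0^{T-t}\bar G(r)\,dr+\sum_{a\le t<a+s}\frac{\bar G(T-a)}{\bar G(t-a)}=:\lambda+\sqrt\lambda\,\hat Z(t,T).$$
Its mean squared error is $\lambda V(T-t)$, where, with $0/0=0$,
$$V(u)=1-\int_0^\infty\frac{\bar G(a+u)^2}{\bar G(a)}\,da .$$
The function $V$ rises continuously from $0$ to $1$, strictly while below $1$ (Lemma 1). For exponential service, $V(u)=1-e^{-2u}$.

## IV. Auto-scaling Policy

The policy takes a target $\varepsilon<1/e$ and an accuracy parameter $q\in(1/2,1)$. Put
$$L=\log(1/\varepsilon),\qquad\gamma=1-q,\qquad\kappa=24/\gamma .$$
Let $m\ge1$ be the least integer with $q^m\le1/L$. Fix $\delta\in(0,\gamma^3/41]$, depending only on $q$ and $G$, with $\bar G(\delta)\ge1/2$. For $j\ge1$, define $u_j,\sigma_j,\delta_j$ by
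$$V(u_j)=q^j,\qquad\sigma_j^2=q^{j-1}-q^j,\qquad\delta_j=4^{-j}\delta .$$
Write $[t]_j=\delta_j\lfloor t/\delta_j\rfloor$, and call $[k\delta,(k+1)\delta)$ *window $k$*.

The policy keeps a *shadow record* of the demand. A job that starts on arrival enters the record with its true service time. A job that suffers a cold start is replaced by a fictitious job with a fresh service time drawn from $G$. Jobs with $a<0$ are simulated. The choice between a true and a fictitious service time is made before either has any effect. Hence the record has the law of $\Pi$ and is independent of the initialization times. Whenever we discuss this policy, $Z$ and $\hat Z$ refer to the record.

For $1\le j\le m$, define the successive forecasts of $Z(t)$, their normalized revisions, and a score:
$$Y_0=0,\qquad Y_j(t)=\hat Z([t]_j-u_j,[t]_j),\qquad\xi_j=\frac{Y_j-Y_{j-1}}{\sigma_j},$$
$$\Psi_j(t)=\kappa^{-j}\exp\Big(\frac{q^6}{2}\sum_{i\le j}\xi_i(t)^2\Big).$$
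The grids are nested, so $\Psi_j(t)$ depends on $t$ only through $[t]_j$. It is known at time $[t]_j-u_j$.

**Policy 1: Evidence-proportional autoscaling.**

- **A1) Base stock.** At the start of window $k$, set the number of base slots to $\theta_k$, given in Section V-B. Launch one instance for each new slot. Let $B(t)$ count the current slots whose launch has completed.
- **A2) Batches.** For each $j\le m$ and $\tau\in\delta_j\mathbb Z$ with $\tau\ge u_j$, launch
$$n_j(\tau)=\big\lfloor\sqrt\lambda\min\{\Psi_j(\tau),1/\varepsilon\}\big\rfloor$$
instances at time $\tau-u_j$. Let $A(t)$ count the batch launches made in $[t-u_1-1,t]$ and completed by $t$.
- **A3) Scale-down.** Base and batch instances join a common pool when ready. Retire idle instances whenever the pool size exceeds $B(t)+A(t)$.
- **A4) Dispatch.** An arriving job takes an idle pool instance if there is one. Otherwise it launches a dedicated instance and waits for it. That instance is retired after serving the job.

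Since $B+A$ increases only when an instance joins the pool, the pool always contains at least $B(t)+A(t)$ instances.

## V. Learning Algorithm and Optimality

### A. Stochastic Optimization Problem

For a process $y$, write $\bar y=\limsup_{T\to\infty}T^{-1}\int_0^T\mathbb E\,y(t)\,dt$. The *overhead* of a policy is $\mathcal E=\overline{x_1+wx_3}$. We seek
$$\mathcal E^*(\lambda,\varepsilon)=\inf\{\mathcal E:\ \text{admissible policies with }\bar x_4\le\varepsilon\sqrt\lambda\}.$$
By Little's law, the constraint corresponds to a mean wait of at most $\varepsilon/\sqrt\lambda$.

The answer is expressed through the law of $V(\zeta_1)$, the forecast error accumulated during one initialization. For $x\in[0,1]$, let
$$h(x)=\min\Big\{L,\ \log\frac1{\mathbb P(V(\zeta_1)\le x)}\Big\},$$
and define
$$\Gamma(\varepsilon)=\sup\Big\{\int_0^1v:\ \ v\ge0,\ \ \frac12\int_x^1v^2\le h(x)\ \text{ for all }x\in[0,1]\Big\}.\tag{1}$$
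Here $x$ is the forecast variance still unresolved, which falls from $1$ to $0$ as the target time approaches. The objective is the height of a surge. The constraint limits how unlikely the surge has looked so far.

### B. Learning the Base Stock

Let $O_k$ be the maximum of $Z(t)-A(t)$ over window $k$. It is observed at the end of that window.

**Algorithm 2: Quantile learning.** Draw $p$ once, uniformly from $[3\varepsilon^{1/q},4\varepsilon^{1/q}]$. At the start of window $k$, find the least integer $n\ge\lambda$ such that
$$\#\{0\le i<k:O_i>n\}\le pk,$$
and set $\theta_k=\min\{n,\lceil2\lambda\rceil\}$.

Neither Policy 1 nor Algorithm 2 uses $F$.

### C. Optimality Among All Policies

**Theorem 1.** *Let Assumptions 1 and 2 hold and fix $q\in(1/2,1)$. There is a constant $C$, depending only on $q,w,\beta$ and $G$, such that the following hold whenever*
$$C\le\log(1/\varepsilon)\le\sqrt\lambda/C.\tag{2}$$

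*(i) Every admissible policy with $\bar x_4\le\varepsilon\sqrt\lambda$ satisfies*
$$\mathcal E\ge\big(q^3\,\Gamma(\varepsilon)-C\big)\sqrt\lambda .$$

*(ii) Under Policy 1 with Algorithm 2, $\theta_k$ is almost surely eventually constant. Both $\bar x_4$ and the long-run expected rate of cold starts are at most $\varepsilon\sqrt\lambda$, and*
$$\mathcal E\le\big(q^{-4}\,\Gamma(\varepsilon)+C\big)\sqrt\lambda .$$

The two parts are proved in Appendices B and C. The consequences below are proved in Appendix D, under the same assumptions.

### D. Consequences for Autoscaling

**Proposition 1.** *Let $D(\varepsilon)=\int_0^1\sqrt{2h(r^2)}\,dr$. Then $D(\varepsilon)\le\Gamma(\varepsilon)\le\min\{3D(\varepsilon),\sqrt{2L}\}$.*

**Corollary 1** (Integral test). *Let*
$$I(F)=\int_0^1\sqrt{\frac{\log(1/F(u))}{u}}\,du .$$

*(a) If $I(F)<\infty$, there is $C=C(w,F,G)$ such that $\sqrt\lambda/C\le\mathcal E^*(\lambda,\varepsilon)\le C\sqrt\lambda$ throughout the range (2). For large $\lambda$, Policy 1 achieves cold-start probability at most $e^{-\sqrt\lambda/C}$ with overhead at most $C\sqrt\lambda$.*

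*(b) If $I(F)=\infty$, then $\Gamma(\varepsilon)\to\infty$ as $\varepsilon\to0$, and*
$$\mathcal E^*(\lambda,\varepsilon)\sim\Gamma(\varepsilon)\sqrt\lambda\qquad\text{when }\varepsilon\to0\text{ and }\log(1/\varepsilon)=o(\sqrt\lambda).$$
*As $\lambda\to\infty$, any sequence of admissible policies with $\bar x_4=o(\sqrt\lambda)$ has $\mathcal E/\sqrt\lambda\to\infty$.*

The test does not involve the service law. It depends only on the left tail of $F$, as Table I illustrates.

| Initialization time | $\mathcal E^*/\sqrt\lambda$ |
|---|---|
| Exponential, Erlang, Weibull, lognormal | $\Theta(1)$ |
| $\log(1/F(u))\asymp u^{-\alpha}$ near $0$, with $0<\alpha<1$ | $\Theta(1)$ |
| Same with $\alpha=1$, e.g. inverse Gaussian | $\Theta(\log L)$ |
| Same with $\alpha>1$ | $\Theta(L^{(\alpha-1)/(2\alpha)})$ |
| Support starting at $d>0$, e.g. deterministic | $\sim\sqrt{2V(d)L}$ |

Table I: Optimal overhead for fixed $F$, $G$ and $w$, when $L=\log(1/\varepsilon)\to\infty$ and $L=o(\sqrt\lambda)$.

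Without rejections, the objective of [1] is the long-run average of $\sum_iw_ix_i$. Let $c^*$ be its infimum over admissible policies.

**Corollary 2** (Weighted cost). *For $q\in(1/2,1)$ there is $C=C(q,w_1,w_2,w_3,\beta,G)$ such that, if $C\le\log w_4\le\sqrt\lambda/C$, then*
$$q^4\,\Gamma(1/w_4)-C\ \le\ \frac{c^*-w_2\lambda}{w_1\sqrt\lambda}\ \le\ q^{-4}\,\Gamma(1/w_4)+C .$$

**Remark 1.** *Policy 1 may launch very large batches on rare occasions. If $F$ is known, $n_j(\tau)$ can also be capped at $\lceil L\sqrt\lambda/F(u_j)\rceil$, and Theorem 1(ii) still holds (see Step 2 of Appendix C). For exponential $F$ we have $F(u_m)=\Omega(1/L)$, and there are $L^{O(1)}$ batches per unit time. The capped policy then makes at most $L^{O(1)}\sqrt\lambda$ batch launches in any unit of time.*

## VI. Comparison with Threshold Policies

The policy of [1] has parameters $(\theta_{stock},\theta_{idle},\theta_{exp})$. The first two are randomly rounded to adjacent integers $\pi_{stock}$ and $\pi_{idle}$. Its rules are as follows.

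- A job that finds an idle instance takes it. If fewer than $\pi_{idle}$ idle instances remain, launches raise the number of idle plus unreserved initializing instances to $\pi_{stock}$, if that number is lower.
- A job that finds no idle instance triggers $1+\pi_{stock}$ launches, one of them reserved.
- Each idle instance expires at rate $\theta_{exp}$.

Waiting jobs may take the first free instance, as in the Markov chain of [1], or each may wait for its reserved instance. The next result holds under either convention.

**Theorem 2.** *Let service and initialization times be exponential with rates $1$ and $\beta$, with no concurrency limit. There are $c,C>0$, depending only on $\beta$, with the following property. Let $C\le L\le\sqrt\lambda$. For any choice of the three parameters, any stationary regime in which cold starts occur at rate at most $e^{-L}$ satisfies*
$$\mathbb E[x_1+x_3]\ge c\sqrt{\lambda L}.$$

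The proof is in Appendix E. Policy 1 with $\varepsilon=e^{-L}/\sqrt\lambda$ meets the same cold-start target with overhead $O(\sqrt\lambda)$, for $L$ up to a constant multiple of $\sqrt\lambda$. The threshold family therefore loses a factor $\Omega(\sqrt L)$, which is $\Omega(\lambda^{1/4})$ at the end of this range. No choice of its three parameters removes the gap.

## VII. Conclusion

For Poisson demand and i.i.d. initialization times, the energy needed for near-zero waiting is governed by how often an initialization is unusually fast. Program (1) quantifies this dependence, and launching in proportion to the evidence for a surge attains it.

The results are theoretical, and we have not optimized the constants. When $I(F)<\infty$, we determine the order of the optimal overhead but not its constant. The gains also require initialization times to remain independent during a large batch. Binding concurrency limits, contention between launches, and unknown or time-varying demand remain to be treated.

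## Appendix A. Preliminaries

In Appendices A–C, constants $C_1,C_2,\dots$ depend only on $q,w,\beta,G$. The constant $C$ in (2) is chosen last, so $L$ and $\sqrt\lambda/L$ are as large as needed. From the definition of $m$,
$$m\le C_1L,\qquad\sum_{j\le m}\sigma_j^{-2}\le L/\gamma^2.\tag{3}$$

Norms of functions of $(a,s)$ refer to $\nu$. For bounded integrable $f$, put
$$\langle f\rangle=\lambda^{-1/2}\Big(\sum_\Pi f-\lambda\int f\,d\nu\Big).$$
We use the exponential formula $\mathbb E\prod_\Pi(1+f)=\exp(\lambda\int f\,d\nu)$ [15] and the Bernstein inequality that follows from it:
$$\mathbb P(\langle f\rangle\ge y)\le\exp\Big(-\frac{y^2}{2\|f\|_2^2+2\|f\|_\infty y/(3\sqrt\lambda)}\Big).\tag{4}$$
By Doob's inequality, the same bound, with $\|f\|_2^2=d$ and $\|f\|_\infty=1$, holds for the supremum of $\pm\lambda^{-1/2}$ times a compensated rate-$\lambda$ Poisson process over an interval of length $d$. Both the arrivals and the departures of $Z$ are rate-$\lambda$ Poisson processes.

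For $t\le T$, define
$$f_{t,T}(a,s)=\mathbf 1_{\{a\le t<a+s\}}\frac{\bar G(T-a)}{\bar G(t-a)}\in[0,1].$$
Then $\hat Z(t,T)=\langle f_{t,T}\rangle$ and $Z(T)=\lambda+\sqrt\lambda\langle f_{T,T}\rangle$.

**Lemma 1.**

*(a) For $t\le t'\le T$, $\int f_{t,T}f_{t',T}\,d\nu=1-V(T-t)$. Hence $f_{t',T}-f_{t,T}$ is orthogonal to $f_{r,T}$ for all $r\le t$, and its squared norm is $V(T-t)-V(T-t')$.*

*(b) For $t\le T\le T'$, $\|f_{t,T}-f_{t,T'}\|_2^2\le T'-T$.*

*(c) $V$ is $2$-Lipschitz, is strictly increasing while below $1$, and satisfies $V(u)\ge\int_0^u\bar G$.*

*Proof.* In (a), integrating over $s$ leaves $\int_{a\le t}\bar G(T-a)^2/\bar G(t-a)\,da$. In (b), the difference lies in $[0,1]$ and has integral $\int_{T-t}^{T'-t}\bar G$. For (c),
$$0\le V(u+d)-V(u)\le2\int_0^\infty\big(\bar G(a+u)-\bar G(a+u+d)\big)da\le2d .$$
If $V(u+d)=V(u)$ with $d>0$, then $\bar G$ is almost everywhere $d$-periodic beyond $u$. It therefore vanishes there, and $V(u)=1$. The last claim follows from $\bar G(a+u)\le\bar G(a)$. ∎

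Since $\bar G(\delta)\ge1/2$, part (c) gives
$$x/2\le V^{-1}(x)\le2x\qquad(0<x\le\delta/2).\tag{5}$$

Let $h_j=h(q^j)$. This sequence is nondecreasing, and $e^{-h_j}=\max\{F(u_j),\varepsilon\}$. Define
$$\Gamma_q=\max\Big\{\sum_{j\le m}\sigma_jz_j:\ \frac12\sum_{i\le j}z_i^2\le h_j\text{ for all }j\le m\Big\}.$$

**Lemma 2.**

*(a) $\sqrt q\,\Gamma_q\le\Gamma(\varepsilon)\le\Gamma_q+\sqrt2$.*

*(b) Let $(g_j)$ be nonnegative and nondecreasing. If $\frac12\sum_{i\le j}z_i^2\le h_j+g_j$ for all $j\le m$, then*
$$\sum_{j\le m}\sigma_jz_j\le\Gamma_q+\sum_{j\le m}\sigma_j\sqrt{2g_j}.$$

*Proof.* (a) If $v$ is feasible in (1), then $z_j=\sigma_j^{-1}\int_{q^j}^{q^{j-1}}v$ is feasible by Cauchy–Schwarz. Also $\int_0^{q^m}v\le\sqrt{2Lq^m}\le\sqrt2$.

Conversely, given feasible $z\ge0$, set $v=z_j/(\sqrt q\sigma_j)$ on $(q^{j+1},q^j]$ for $1\le j\le m$, and $v=0$ elsewhere. Block $j$ contributes $z_j^2$ to $\int v^2$ and $\sqrt q\sigma_jz_j$ to $\int v$. Since $h$ is nonincreasing, $v$ is feasible.

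(b) Put $P_j=\frac12\sum_{i\le j}z_i^2$ and $P'_j=\max_{i\le j}(P_i-h_i)^+$, with $P'_0=0$. Then $P_j'\le g_j$ and $P_j-P'_j\le h_j$. Monotonicity of $(h_j)$ gives $0\le P'_j-P'_{j-1}\le z_j^2/2$. Hence $z'_j=(z_j^2-2(P'_j-P'_{j-1}))^{1/2}$ is feasible for $\Gamma_q$, and $z_j\le z'_j+\sqrt{2g_j}$. ∎

## Appendix B. Proof of Theorem 1(i)

We change the law of the demand so as to create a surge that the policy cannot afford to react to.

Assume $\mathcal E<\infty$, and let $R$ be the upper long-run expected launch rate. By (P2), $\bar x_3\ge R\,\mathbb E\min\{\zeta_1,r\}$ for every $r$. Therefore
$$R\le\beta\bar x_3\le\beta\mathcal E.\tag{6}$$
Let $N_*(t)$ be $x_4(t)$ plus the number of jobs with $a<0$ counted in $Z(t)$. The latter has vanishing mean as $t\to\infty$. No job can leave before $a+s$, and the work done cannot exceed the work received. Thus
$$Z\le x_2+N_*,\qquad\bar N_*=\bar x_4\le\varepsilon\sqrt\lambda,\qquad\bar x_2\le\lambda.\tag{7}$$

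By (5), $\sum_ju_j^\gamma<\infty$. Choose a constant $\ell$ such that
$$e^{-\gamma^2\ell}\Big(1+\sum_{j\ge1}(\beta u_j)^\gamma\Big)\le\gamma.\tag{8}$$
If $h_m<\ell$, then $\Gamma_q\le\sqrt{2\ell}$ and the claim is trivial. Otherwise let $j_0$ be the first index with $h_{j_0}\ge\ell$, and let $z\ge0$ attain $\Gamma_q$. Cauchy–Schwarz gives $\sum_{j<j_0}\sigma_jz_j\le\sqrt{2\ell}$.

**Step 1: the surge.** Fix $T\ge u_1$. Put $t_j=T-u_j$ for $j\le m$, and $t_{m+1}=T$. By Lemma 1(a), the functions $d_j=f_{t_{j+1},T}-f_{t_j,T}$ are orthogonal and $\|d_j\|_2^2\ge q\sigma_j^2$. For $j_0-1\le j\le m$, define
$$\varphi_j=\frac{q^{3/2}}{\sqrt\lambda}\sum_{i=j_0}^j\frac{z_id_i}{\|d_i\|_2},\qquad\Lambda_j=e^{-\lambda\int\varphi_jd\nu}\prod_\Pi(1+\varphi_j).$$
By (2) and (3),
$$\lambda\|\varphi_j\|_2^2\le2q^3h_j,\qquad\|\varphi_j\|_\infty\le\frac{\sqrt2L}{\gamma\sqrt\lambda}\le\gamma\qquad(j\ge j_0).$$

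Let $d\mathbb Q=\Lambda_m\,d\mathbb P$. Under $\mathbb Q$, the process $\Pi$ is Poisson with intensity $\lambda(1+\varphi_m)\nu$. So $Z(T)$ is Poisson with mean $\lambda+b\le2\lambda$, where
$$b=q^{3/2}\sqrt\lambda\sum_{j=j_0}^mz_j\|d_j\|_2\ \ge\ q^2\big(\Gamma_q-\sqrt{2\ell}\big)\sqrt\lambda.\tag{9}$$
The number $b$ does not depend on $T$. We will prove
$$\mathcal E\ge qb-4\sqrt\lambda.\tag{10}$$
With (9) and Lemma 2(a), this proves the claim. We may assume $b\ge\max\{\mathcal E,\sqrt\lambda\}$, since (10) is immediate otherwise.

**Step 2: what the policy can see.** We claim that $\mathbb E[\Lambda_m\mid\mathcal F_t]=\Lambda_j$ for $t=t_{j+1}$. The function $\varphi_m-\varphi_j$ is a linear combination of the functions $f_{t',T}-f_{t,T}$ with $t'\ge t$. Given $\mathcal F_t$, the jobs fall into three independent groups.

- For jobs with $a+s\le t$, these functions vanish.
- Jobs with $a\le t<a+s$ have independent service times conditioned to exceed $t-a$. For each of them, $\varphi_j$ is known and $f_{t',T}-f_{t,T}$ has conditional mean zero.
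- Jobs with $a>t$ contribute the expected factor $\exp(\lambda\int_{a>t}\varphi_m\,d\nu)$.

The first two observations also give $\int_{a\le t}\varphi_m\,d\nu=\int\varphi_j\,d\nu$. This proves the claim.

Put $r=1/q\in(1,2)$. The exponential formula and Taylor's theorem give, for $j\ge j_0$,
$$\log\mathbb E\Lambda_j^r=\lambda\int\big((1+\varphi_j)^r-1-r\varphi_j\big)d\nu\le\frac{r(r-1)}{2q}\lambda\|\varphi_j\|_2^2\le r\gamma qh_j .$$
Let $N\ge0$ be determined by $\mathcal F_{t_{j+1}}$, $U$ and $(\zeta_k)$. Hölder's inequality with exponents $1/q$ and $1/\gamma$ yields
$$\mathbb E_{\mathbb Q}\min\{N,b\}=\mathbb E[\Lambda_j\min\{N,b\}]\le b\Big(\frac{e^{qh_j}\,\mathbb EN}{b}\Big)^\gamma.\tag{11}$$

**Step 3: available capacity.** Let $K=(x_1+x_2+x_3)(t_{j_0})$. Let $N_j$ count the launches in $(t_j,t_{j+1}]$ whose initialization time is at most $u_j$. Every instance busy at $T$ is counted in $K$ or in some $N_j$ with $j\ge j_0$. By (7),
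$$\min\{Z(T)-\lambda,b\}\le(K-\lambda)^++\sum_{j=j_0}^m\min\{N_j,b\}+\min\{N_*(T),b\}.\tag{12}$$
We take $\mathbb Q$-expectations and then average over $T$.

The left side has $\mathbb Q$-mean at least $b-\sqrt{2\lambda}$, because $Z(T)-\lambda$ has mean $b$ and variance at most $2\lambda$.

Since $\Lambda_{j_0-1}=1$, (P1) shows that $K$ has the same law under $\mathbb P$ and $\mathbb Q$. By (7),
$$(x_2-\lambda)^+\le(x_2-\lambda)+(\lambda-Z)^++N_* .$$
Together with $w\ge1$, this bounds the average of $\mathbb E(K-\lambda)^+$ by $\mathcal E+2\sqrt\lambda$.

By (P2) and (6), the average of $\mathbb EN_j$ is at most $F(u_j)u_jR\le e^{-h_j}\beta u_jb$. Also $\bar N_*\le e^{-L}b$ and $\ell\le h_m\le L$. Apply (11) to the remaining terms of (12), and use Jensen's inequality when averaging. By (8),
$$b-\sqrt{2\lambda}\le\mathcal E+2\sqrt\lambda+be^{-\gamma^2\ell}\Big(1+\sum_j(\beta u_j)^\gamma\Big)\le\mathcal E+2\sqrt\lambda+\gamma b .$$
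This implies (10). ∎

## Appendix C. Proof of Theorem 1(ii)

**Step 1: batches are cheap on average.** Fix $t$. By Lemma 1,
$$\|f_{[t]_j-u_j,[t]_j}-f_{t-u_j,t}\|_2\le\sqrt{\delta_j}+\sqrt{2\delta_j}\le3\sqrt{\delta_j}.$$
The functions $e_j=(f_{t-u_j,t}-f_{t-u_{j-1},t})/\sigma_j$, with the subtracted term omitted for $j=1$, are orthonormal. Hence $\xi_j(t)=\langle e_j+r_j\rangle$ with $\|r_j\|_2\le9\sqrt{\delta_j}/\sigma_j$. Since $q>1/2$,
$$\sum_j\|r_j\|_2^2\le\frac{81\delta}{\gamma}\sum_{j\ge1}4^{-j}2^{j-1}\le\gamma^2 .$$
For a unit vector $\omega\in\mathbb R^j$, it follows that $\sum_{i\le j}\omega_i\xi_i=\langle f\rangle$ with $\|f\|_2\le1+\gamma\le1/q$. By (3), $\|f\|_\infty\le\sqrt L/\gamma$.

The unit sphere of $\mathbb R^j$ has a $\gamma$-net with at most $(3/\gamma)^j$ points, by the usual volume argument. Any vector has inner product at least $q$ times its length with some point of the net.

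Let $\rho\ge0$ satisfy $q^6\rho^2/2\le L+m\log\kappa$. By (2) and (3), $\|f\|_\infty\rho/\sqrt\lambda\le q^{-3}-q^{-2}$. Then (4) and a union bound give
$$\mathbb P\Big(\sum_{i\le j}\xi_i^2\ge\rho^2\Big)\le(3/\gamma)^je^{-q^5\rho^2/2}.$$
In particular, $\mathbb P(\kappa^j\Psi_j\ge y)\le(3/\gamma)^jy^{-1/q}$ for $1\le y\le\kappa^j/\varepsilon$. As $\kappa=24/\gamma$, integrating this bound and evaluating it at the endpoint give
$$\mathbb E\min\{\Psi_j,1/\varepsilon\}\le8^{-j}/\gamma,\qquad\mathbb P(\Psi_j\ge1/\varepsilon)\le8^{-j}\varepsilon^{1/q}.\tag{13}$$
Level $j$ has $4^j/\delta$ batches per unit time. The expected batch launch rate is therefore at most $\sqrt\lambda/(\gamma\delta)$.

**Step 2: batches cover the surges.** We show that, for $k\delta\ge u_1+1$,
$$\mathbb P(O_k>n^*)\le3\varepsilon^{1/q},\qquad n^*=\big\lceil\lambda+(q^{-4}\Gamma(\varepsilon)+C_2)\sqrt\lambda\,\big\rceil.\tag{14}$$
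Window $k$ contains $4^j$ grid points $\tau$ of level $j$. We exclude three events.

*(B1) Some $\Psi_j(\tau)$ is at least $1/\varepsilon$.* By (13), this has probability at most $\varepsilon^{1/q}$.

*(B2) Some batch with $n_j(\tau)F(u_j)\ge\sqrt\lambda/2$ has fewer than $n_j(\tau)F(u_j)/2$ instances ready by $\tau$.* Given the shadow record, the number ready is binomial with mean $n_j(\tau)F(u_j)$. Chernoff's bound gives probability at most $2\cdot4^me^{-\sqrt\lambda/16}$. By (2) and (3), this is at most $\varepsilon^2$.

*(B3) For some $t$ in the window, $Z(t)>\lambda+\sqrt\lambda(Y_m(t)+3C_3)$.* With $\tau=[t]_m$, the difference $Z(t)-\lambda-\sqrt\lambda Y_m(t)$ is the sum of three terms:

- $\sqrt\lambda\langle f_{\tau,\tau}-f_{\tau-u_m,\tau}\rangle$;
- the compensated number of arrivals in $(\tau,t]$;
- minus the compensated number of departures in $(\tau,t]$.

We have $\delta_m\le q^m\le1/L$ and $\sqrt\lambda\ge L$. By (4) and its maximal version, for $y\ge1$ each term exceeds $y\sqrt\lambda$ somewhere in a given cell with probability at most $e^{-Ly/4}$. So (B3) has probability at most $3\cdot4^me^{-C_3L/4}$, which is at most $\varepsilon^2$ for a suitable constant $C_3$.

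The three events have total probability at most $3\varepsilon^{1/q}$. Suppose none occurs, fix $t$ in the window, and put
$$\Delta=\max_{j\le m}\big(\log\Psi_j(t)-h_j\big)^+<L.$$
Apply Lemma 2(b) with $z_j=q^3\xi_j(t)$ and $g_j=\Delta+j\log\kappa$. Since $\sum_j\sigma_j\sqrt j<\infty$,
$$Y_m(t)=\sum_{j\le m}\sigma_j\xi_j(t)\le q^{-3}\Gamma_q+C_4(1+\sqrt\Delta).\tag{15}$$

If $\Delta>0$, let $j$ attain the maximum. Then $\Psi_j(t)=e^{h_j+\Delta}<1/\varepsilon$. Thus $h_j<L$, which means that $F(u_j)=e^{-h_j}$. Consequently
$$n_j([t]_j)F(u_j)\ge\sqrt\lambda e^\Delta-1\ge\tfrac12\sqrt\lambda\max\{1,\Delta\}.$$
The final lower bound also holds with the cap of Remark 1, because $\Delta<L$.

This batch was launched in $[t-u_1-1,t]$, and $[t]_j\le t$. As (B2) does not occur, $A(t)\ge\sqrt\lambda\Delta/4$. The same inequality is trivial when $\Delta=0$. Combining it with (15) and the exclusion of (B3),
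$$\frac{Z(t)-A(t)-\lambda}{\sqrt\lambda}\le q^{-3}\Gamma_q+3C_3+C_4+C_4\sqrt\Delta-\frac\Delta4 .$$
The last two terms sum to at most $C_4^2$. Lemma 2(a) now gives (14).

**Step 3: learning stops.** Attach to each window, including those at negative times, the shadow jobs arriving in it and an i.i.d. sequence of initialization times for each batch time in it. These blocks are i.i.d. and independent of $p$. For $k\delta\ge u_1+1$, $O_k$ is a fixed function of the blocks up to $k$. The sequence $(O_k)$ is therefore stationary and ergodic from that index on. Let $O$ have its marginal law.

Let $\theta_\infty$ be the least integer $n\ge\lambda$ with $\mathbb P(O>n)\le p$. By (14), (2) and $\Gamma\le\sqrt{2L}$, we have $\theta_\infty\le n^*\le2\lambda$. Almost surely, $p$ differs from all the numbers $\mathbb P(O>n)$. The ergodic theorem, applied to the finitely many integers in $[\lambda,\theta_\infty]$, gives $\theta_k=\theta_\infty$ for all large $k$.

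Let $\Omega_k$ be the event that $\theta_{k-1}=\theta_k=\theta_\infty$ and $B(t)=\theta_\infty$ throughout window $k$. Then $\mathbb P(\Omega_k)\to1$. Window $k$ has at most $\lceil2\lambda\rceil\mathbf 1_{\Omega_k^c}$ base launches, so their long-run expected rate is zero.

**Step 4: cold starts.** Let $c_k$ count the cold starts in window $k$. Let $c'_k$ count those whose fictitious service time exceeds $\delta$. These times are drawn afresh, so $\mathbb Ec'_k=\bar G(\delta)\mathbb Ec_k\ge\mathbb Ec_k/2$.

Suppose that $\Omega_k$ holds and $c_k>0$, and let $t$ be the last cold start in the window. All pool instances are then busy, and there are at least $\theta_\infty+A(t)$ of them. Their jobs are counted in $Z(t)$. So are the new fictitious job and all the jobs counted by $c'_k$. Hence
$$O_k>\theta_\infty,\qquad c'_k\le M_k:=\max_{t'\text{ in window }k}(Z(t')-\lambda)^+ .$$

Decomposing $Z$ into its initial value and the compensated arrivals and departures, (4) shows that every moment of $M_k/\sqrt\lambda$ is bounded uniformly in $\lambda\ge1$. Also $\mathbb P(O_k>\theta_\infty)\le4\varepsilon^{1/q}$. Outside $\Omega_k$, we bound $c'_k$ by the number of arrivals in the window. Hölder's inequality gives
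$$\limsup_k\mathbb Ec_k\le C_5\sqrt\lambda\,(4\varepsilon^{1/q})^{\sqrt q}.$$
The exponent of $\varepsilon$ is $1/\sqrt q>1$. By (2), the cold-start rate $R_c$ is thus at most $\min\{1,\beta\}\varepsilon\sqrt\lambda$. Each cold job waits $1/\beta$ on average, so $\bar x_4\le R_c/\beta\le\varepsilon\sqrt\lambda$.

**Step 5: overhead.** By Steps 1, 3 and 4, the total launch rate is at most $C_6\sqrt\lambda$. Thus $\bar x_3\le C_6\sqrt\lambda/\beta$ and $\bar A\le(u_1+1)C_6\sqrt\lambda$.

Let $J(t)$ count the fictitious jobs in $Z(t)$, so that $\bar J\le R_c\le\sqrt\lambda$. Exactly $Z-J$ pool instances are busy. The pool has an idle instance only when its size is $B+A$, and dedicated instances are never idle. In window $k$, therefore,
$$x_1\le(\theta_k-\lambda)+(\lambda-Z)^++A+J .$$
Bounded convergence gives $\limsup_k\mathbb E\theta_k\le n^*$. Hence $\mathcal E\le n^*-\lambda+C_7\sqrt\lambda$, as required. ∎

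## Appendix D. Proofs for Section V-D

**Proposition 1.** Let $v$ be feasible in (1), extended by zero beyond $1$. Cauchy–Schwarz gives $\int v\le\sqrt{2L}$ and $\int_x^{2x}v\le\sqrt{2xh(x)}$. Integrating the latter against $dx/x$ over $(0,1)$ yields $(\log2)\int v\le2D$. So $\Gamma\le3D$.

Conversely, let $l_r$ be the length of $\{x:\sqrt{2h(x)}>r\}$, and put
$$v=\int_{\{r>0:\,l_r>0\}}l_r^{-1/2}\mathbf 1_{[0,l_r)}\,dr .$$
By Minkowski's inequality and monotonicity of $h$,
$$\Big(\int_x^1v^2\Big)^{1/2}\le\int_0^\infty\mathbf 1_{\{x<l_r\}}dr\le\sqrt{2h(x)}.$$
Thus $v$ is feasible, and $\int v=\int_0^\infty\sqrt{l_r}\,dr=D$. ∎

**Corollary 1.** By (5), for small $x$,
$$F(x/2)\le\mathbb P(V(\zeta_1)\le x)\le F(2x).\tag{16}$$
By monotone convergence and Proposition 1, $\Gamma(\varepsilon)$ stays bounded as $\varepsilon\to0$ if $I(F)<\infty$, and tends to infinity otherwise. Theorem 1 then gives the upper bounds in (a). It gives the equivalence in (b) on letting $q\uparrow1$. For the last claim in (b), apply Theorem 1(i) with $\varepsilon$ fixed and arbitrarily small.

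It remains to prove the lower bound in (a). Put $K=x_1+x_2$. Since $|Z-K|=K-Z+2(Z-K)^+$, (7) gives $\overline{|Z-K|}\le\bar x_1+2\bar x_4$. Each launch changes $K$ at most twice, so the average of $\mathbb E|K(T)-K(T-1)|$ is at most $2R$.

The jobs in $Z(T)$ that arrived after $T-1$ form a Poisson variable of mean $\lambda\int_0^1\bar G$. It is jointly independent of $K(T-1)$ and the rest of $Z(T)$. Hence $\mathbb E|Z(T)-K(T-1)|\ge c_G\sqrt\lambda$ for $\lambda\ge1$, with $c_G>0$. By (6),
$$(1+2\beta)\mathcal E\ge(c_G-2\varepsilon)\sqrt\lambda .\qquad∎$$

**Table I.** The laws in the first two rows have $I(F)<\infty$. In the next two, (16) gives $D\asymp\int_0^1\min\{\sqrt L,r^{-\alpha}\}\,dr$.

In the last row, $h=L$ on $[0,V(d))$, so $\Gamma\ge D\ge\sqrt{2V(d)L}$. This is exact if $V(d)=1$. Otherwise, for any $x\in(V(d),1)$, Cauchy–Schwarz gives $\Gamma\le\sqrt{2xL}+\sqrt{2h(x)}$, and $h(x)$ stays bounded as $L\to\infty$. ∎

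**Corollary 2.** Put $\varepsilon=1/w_4$. Policy 1 costs at most $w_2\lambda+w_1\mathcal E+\sqrt\lambda$, which gives the upper bound.

Now take a policy whose cost $c$ is at most that bound, so that $c-w_2\lambda=O(\sqrt{\lambda L})$. The first inequality in (7) gives
$$c-w_2\lambda\ge\overline{w_1x_1+w_3x_3+(w_4-w_2)x_4}.$$
For large $L$, it follows that $c-w_2\lambda\ge w_1\mathcal E$ and $\bar x_4=O(\varepsilon\sqrt{\lambda L})\le\varepsilon^q\sqrt\lambda$. Replacing $\varepsilon$ by $\varepsilon^q$ multiplies $h$ by at least $q$, so $\Gamma(\varepsilon^q)\ge\sqrt q\,\Gamma(\varepsilon)$. Theorem 1(i) with target $\varepsilon^q$ gives the lower bound. ∎

## Appendix E. Proof of Theorem 2

Write $S=\theta_{stock}$ and $W=\mathbb E[x_1+x_3]$, and assume $W<\infty$. Take $C$ large enough that $L\ge100$ and $\lambda\ge\beta$. Flow balance gives $\mathbb Ex_2=\lambda$. It also shows that the launch rate is
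$$R=\beta\,\mathbb Ex_3=\theta_{exp}\,\mathbb Ex_1 .$$
We have $R>0$. Indeed, without launches a run of arrivals would cause a cold start, which itself triggers a launch.

**Step 1: the idle count is rarely small.** Put $b_1=\max\{S,\sqrt{\lambda L}\}$ and $b_2=b_1+\beta(S+1)\le(1+2\beta)b_1$. We use two bounds, both based on Little's law.

- $x_2$ is at most $Z$ plus the number of cold-started jobs in service. The latter has mean at most $e^{-L}$.
- At most $S+1$ initializing instances were launched by arrivals that found an idle instance. Those launched at cold starts have mean number at most $(S+2)e^{-L}/\beta$.

By Cauchy–Schwarz and (4), $\mathbb E(Z-\lambda-b_1)^+\le\sqrt\lambda e^{-L/6}$. Let $p_i=\mathbb P(x_1=i)$ and $X=(x_2+\beta x_3-\lambda-b_2)^+$. Since $\lambda p_0\le e^{-L}$,
$$\lambda p_0+\mathbb EX\le\sqrt\lambda e^{-L/6}+(S+4)e^{-L}\le3b_1e^{-L/6}.$$

When positive, the idle count falls at rate at least $\lambda$. It rises at rate at most $x_2+\beta x_3$. Balancing the crossings between $i$ and $i+1$ gives
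$$\lambda p_{i+1}\le(\lambda+b_2)p_i+\mathbb E[X;\,x_1=i].$$
By iteration, $p_i\le3b_1\lambda^{-1}e^{ib_2/\lambda-L/6}$. With $y=\lambda L/(12b_2)$, we obtain
$$\mathbb P(x_1\le y)\le e^{-L}+\tfrac L4e^{-L/12}\le\tfrac1{20}.\tag{17}$$

In particular $W\ge y/2$, which proves the theorem if $S\le\sqrt{\lambda L}$. If $S>\sqrt{\lambda L}$, the theorem is immediate when $W>S/100$. We may therefore assume
$$S>\sqrt{\lambda L},\qquad W\le S/100,\qquad\text{and hence}\qquad yS\ge\frac{\lambda L}{12(1+2\beta)}.\tag{18}$$

**Step 2: launches occur in clusters.** Suppose $\theta_{idle}\ge S/2$. Then $x_1+x_3\ge S/2-1$ just after every arrival. Poisson arrivals see time averages, so the mean of this quantity is $W+R/\lambda\le2W$. This contradicts (18).

Hence $\theta_{idle}<S/2$. Just after any launch, we then have $x_3\ge S/2-2\ge S/3$.

**Step 3: a long interval without launches.** Let $T=S/(30R)$ and $H=x_1+x_2+x_3-\lambda$. The first bound of Step 1 and $\mathbb Ex_2=\lambda$ give $\mathbb E|H|\le W+\sqrt\lambda+2$.

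Represent the number of expirations in $[0,T]$ as $P(\theta_{exp}\int_0^Tx_1\,dt)$, where $P$ is a unit-rate Poisson process. Put $r=\theta_{exp}yT/2\ge yS/(60W)$. Each of the following events has probability at least $4/5$.

1. There is no launch in $[0,T]$. Otherwise, by Step 2, $x_3(0)$ plus the number of launches is at least $S/3$. This has probability at most $3(W+RT)/S\le0.13$.
2. The time in $[0,T]$ with $x_1\le y$ is at most $T/2$. This follows from (17) and Markov's inequality.
3. $P(r)\ge r-\sqrt{5r}$, by Chebyshev's inequality. Note that $r-\sqrt{5r}\ge(r-5)/2$.
4. $|H(0)|+|H(T)|\le10(W+\sqrt\lambda+2)$, by Markov's inequality.

The four events occur together with positive probability. On their intersection, the number of expirations equals $H(0)-H(T)$ and is at least $P(r)$. Therefore
$$\frac{yS}{120W}\le10(W+\sqrt\lambda+3).$$
By (18), $W(W+4\sqrt\lambda)\ge c'\lambda L$ for some $c'=c'(\beta)>0$. If $W\le\sqrt{\lambda L}$, the second factor is at most $5\sqrt{\lambda L}$, so $W\ge(c'/5)\sqrt{\lambda L}$. The theorem follows with $c=\min\{c'/5,\ 1/100,\ 1/(24(1+2\beta))\}$. ∎
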